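\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\lc}{\operatorname{lc}}

\begin{document}
\begin{frontmatter}

\title{Non-existence of short finite-letter mutual information characterizations for certain Markoff channels and networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many mutual information inequalities a capacity formula must contain, when it may use any auxiliary random variables on fixed finite alphabets and any polynomial constraints on their distribution. We prove a general lower bound by means of an invariant which resembles the Dehn invariant of a polyhedron. The bound is exact in three classical cases. Markoff channels which settle at random into one of $M$ memoryless channels need $M$ inequalities. An acyclic network of independent noisy links with $n$ nodes, all on paths from source to destination, needs $n-1$. The Han--Kobayashi region can be written with four inequalities and cannot be written with three. In each case the formula must hold for all real transition probabilities, on input alphabets of size at least two and output alphabets of size at least three (seven in the last case). We also prove that a linear combination of entropies has a semialgebraic set of maximizers on every semialgebraic set of distributions.
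\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we determine how many inequalities certain capacity formulas must contain. We work with the finite-letter characterizations (FLCs) of Agarwal \cite{Ag}. An FLC is a list of $N$ linear relations between rates and conditional mutual informations of random variables on fixed finite alphabets, together with polynomial constraints on the distribution of these variables. We call $N$ its \emph{length}. The definitions are given in Section~\ref{Def}.

In \cite{Ag}, an undecidability theorem from \cite{EG} is used to argue that a certain family of Markoff channels has no FLC. When an FLC does exist, its length is far from unique, because auxiliary random variables can absorb inequalities. The cut-set formula for a network with $n$ nodes has $2^{n-2}$ inequalities, and we will write it with $n-1$. The Han--Kobayashi region, which is an example in \cite{Ag}, is displayed there with the seven inequalities of \cite{CMGE}, and we will write it with four. One may wonder whether this process ever has to stop. For instance, could a sufficiently clever choice of auxiliaries turn every maximum of a minimum into a single maximum?

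It does have to stop. To an information expression evaluated at a point we attach a \emph{symbol}, obtained by replacing each term $a\ln b$ with a tensor $a\otimes b$. Section~\ref{LB} proves that if several bounds on a capacity region are tight at one point, then every FLC for the region has length at least the dimension of the span of their symbols. The proof changes the logarithm by infinitesimal amounts in a way which no first-order statement can detect. An FLC which is too short cannot feel all of these changes, while the capacity region does.

In Section~\ref{NE}, this gives the exact minimum length for three families, each taken with all real transition probabilities and with input alphabets of size at least two. With output alphabets of size at least three, it is $M$ for Markoff channels which settle into one of $M$ memoryless channels, and $n-1$ for acyclic networks of independent links whose $n$ nodes all lie on paths from source to destination. With output alphabets of size at least seven, it is $4$ for the Han--Kobayashi region. We also show that the dual formula $C(W)=\min_Q\max_j D(W_j\|Q)$, which has one term for each input letter, cannot be shortened when both alphabets have at least three letters. The case of length zero is treated in \ref{App}. It shows that the distributions which maximize a linear combination of entropies on a semialgebraic set can be described by polynomials alone.

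Earlier work on the limits of capacity formulas concerns other questions. K\"orner \cite{Ko} asked what a single-letter characterization should mean. Obstructions to the existence of certain characterizations are given in \cite{Ag,BSP,Wa}. Li \cite{Li} measured formulas by their alternations of quantifiers over random variables of unbounded alphabet, and Salek and Smith \cite{SS} placed the broadcast channel at the first level of that hierarchy. We know of no earlier lower bound on the number of inequalities which holds for arbitrary auxiliaries, beyond what the shape of a single rate region forces. The nearest analogue is the theory of extended formulations of polytopes \cite{Ya}.

\section{FLCs and their length}\label{Def}

Logarithms are natural. Let $\mathbb D$ be a family of channels or networks with common finite input, output and state alphabets, and let $q_d$ be the vector of transition probabilities of $d\in\mathbb D$. An FLC \cite{Ag} fixes finitely many random variables on finite alphabets, with joint distribution $p$. It has two parts, neither of which depends on $d$.
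\begin{enumerate}
\item Representation: $N$ relations, each comparing with zero, by one of $\le,<,=,>,\ge$, a linear combination of the rates and of conditional mutual informations. The coefficients are computable reals.
\item Constraints: finitely many polynomial equations in $(p,q_d)$ with algebraic coefficients.
\end{enumerate}
A nonnegative rate vector is feasible for $d$ if some $p$ satisfies both parts. The FLC is \emph{admissible} if, for every $d\in\mathbb D$, the closure of the feasible set is the capacity region of $d$. Its length is $N$. The Constraints and the nonnegativity of the rates are not counted.

Our lower bounds hold for a wider class of formulas. A \emph{log-linear function} is an expression
\begin{equation}\label{LL}
g(x)=\sum_i a_i(x)\ln b_i(x),
\end{equation}
where the sum is finite, $a_i,b_i$ are real polynomials, and $\ln b$ is read as $0$ when $b\le0$. Polynomials are log-linear, since $a=a\ln e$. So are linear combinations of entropies, and finite divergences. A set $A\subseteq\R^\ell$ is \emph{$N$-describable} if
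\begin{equation}\label{Desc}
A=\{x:\ (x,p,G_1(x,p),\dots,G_N(x,p))\in S\text{ for some real vector }p\},
\end{equation}
with $G_1,\dots,G_N$ log-linear and $S$ semialgebraic, that is, a finite Boolean combination of real polynomial inequalities. For an FLC of length $N$, the pairs (transition probabilities, feasible rate vector) form an $N$-describable set. This remains so if the transition probabilities are polynomials in a parameter ranging over a semialgebraic set.

Let $\R_{\exp}$ be the ordered field of reals with exponentiation. A \emph{ground field} is a countable elementary substructure $k$ of $\R_{\exp}$. It is real closed, and closed under $\exp$ and $\ln$. By the L\"owenheim--Skolem theorem, every countable set of reals lies in a ground field.

For a real closed subfield $k$ of $\R$, the multiplicative group $V_k=\R_{>0}/k_{>0}$ is a vector space over $\mathbb Q$. Write $[b]$ for the class of $b$. If every $b_i(x^0)$ in (\ref{LL}) is positive, the \emph{symbol} of $g$ at $x^0$ is
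\[
\sum_i a_i(x^0)\otimes[b_i(x^0)]\ \in\ \R\otimes_{\mathbb Q}V_k .
\]
Symbols form a real vector space through the first factor. A term whose $b_i(x^0)$ lies in $k$ contributes nothing. For a probability vector $w$ with positive entries, put $\sigma(w)=\sum_i w_i\otimes[w_i]$. This is the symbol of $-H$ at $w$.

\section{A lower bound on the length in terms of symbols}\label{LB}

We use the following published results.
\begin{itemize}
\item[(F1)] The theory of $\R_{\exp}$ is model complete \cite{Wi}: an inclusion between two of its models is elementary.

\item[(F2)] An ordered field with a function $\exp$ is a model of this theory if three conditions hold \cite{Re,DMM}. The function is an increasing isomorphism from the additive group onto the positive multiplicative group. The field with $\exp|_{[-1,1]}$ is elementarily equivalent to $\R$ with $\exp|_{[-1,1]}$. Finally, $\exp y>y^n$ whenever $y>n^2$, for each integer $n\ge1$.

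\item[(F3)] For a suitable ordered group $\Gamma\neq0$, the field $\K$ of series $\sum_{\gamma\in\Gamma}f_\gamma z^\gamma$, with real coefficients and countable well-ordered support, has an exponential making it an elementary extension of $\R_{\exp}$. For infinitesimal $\eta$, $\ln(1+\eta)$ is given by its Taylor series. This is \cite[Theorem 7]{KS} together with (F1).

\item[(F4)] Call a derivation $\partial$ of $\R$ an \emph{E-derivation} if $\partial\ln c=\partial c/c$ for all $c>0$. If a real number is killed by every E-derivation vanishing on a ground field $k$, then it is a coordinate of a nonsingular solution of a square system of exponential polynomial equations over $k$ \cite[Theorem 1.1]{Ki}.

\item[(F5)] Let $k\subseteq F$ be fields of characteristic zero, and let $\gamma_1,\dots,\gamma_r\in k$ be linearly independent over $\mathbb Q$. If $\sum_j\gamma_j\,du_j/u_j=dv$ in the space of differentials $\Omega_{F/k}$, then every $u_j$ is algebraic over $k$ \cite[Proposition 4]{Ro}.
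\end{itemize}
The infinitesimals of $\K$ are the series with only positive exponents. We write $\lc(b)$ for the leading coefficient of $b\ne0$. We also use Neumann's lemma \cite{Ne}: the finite sums of elements of a well-ordered set of positive exponents form a well-ordered set, and each arises in only finitely many ways. In particular, infinitesimals can be substituted into formal power series.

\begin{lem}\label{Pert}
Let $k$ be a ground field, let $[c_1],\dots,[c_m]$ be linearly independent in $V_k$, and let $s_1,\dots,s_m\in\K$ be infinitesimal. There is a homomorphism $\Theta$ from $V_k$ to the additive group of infinitesimals, with $\Theta[c_l]=s_l$, which has the following property. Every first-order sentence with parameters in $k$ which is true in $\R_{\exp}$ is true in $\K$ when the logarithm is replaced by
\[
\ln' b=\ln b+\Theta[\lc(b)]\qquad(b>0).
\]
\end{lem}

\begin{proof}
\emph{Step 1: derivations.} A nonsingular solution as in (F4) is the only solution in some rational box, so its coordinates lie in $k$. Hence $k$ is the common kernel of the E-derivations vanishing on $k$.

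For any derivation $D$ of $\R$ vanishing on $k$, put $\theta_D(c)=D\ln c-Dc/c$. The vectors $(\theta_D(c_1),\dots,\theta_D(c_m))$ form a real subspace $L$ of $\R^m$. We show that $L=\R^m$, by the argument of Ax \cite{Ax}. If $\partial$ is an E-derivation vanishing on $k$, direct expansion gives
\[
\theta_{\partial D-D\partial}(c)=\partial D\ln c-\frac{\partial Dc}{c}+\frac{\partial c\,Dc}{c^2}=\partial(\theta_D(c)).
\]
So $\partial$, applied to each coordinate, maps $L$ into $L$. Applied to a row of the reduced echelon basis of $L$, it gives a vector of $L$ which is zero in every pivot position, hence zero. This basis therefore has entries in $k$.

If $L\neq\R^m$, some nonzero $f\in k^m$ is thus orthogonal to $L$. Since derivations are the linear functionals on $\Omega_{\R/k}$, this means that
\[
\sum_l f_l\,dc_l/c_l=d\Big(\sum_l f_l\ln c_l\Big).
\]
Write $f_l=\sum_j n_{jl}\gamma_j$, with integers $n_{jl}$ and with $\gamma_j\in k$ linearly independent over $\mathbb Q$. By (F5), each $\prod_l c_l^{n_{jl}}$ is algebraic over $k$, and so lies in $k$. Then all $n_{jl}$ vanish, contradicting $f\ne0$. Hence we can choose $D_1,\dots,D_m$ such that $\theta_{D_j}(c_l)$ is $1$ for $j=l$ and $0$ otherwise.

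\emph{Step 2: an automorphism of $\K$.} Let each $D_j$ act on the coefficients of a series. This gives a derivation of $\K$ which does not enlarge supports. For infinitesimals $\varepsilon_1,\dots,\varepsilon_m$, put
\[
\tau(f)=\sum_{\alpha\in\mathbb N^m}\frac{\varepsilon^\alpha}{\alpha!}\,D_1^{\alpha_1}\cdots D_m^{\alpha_m}f .
\]
By Neumann's lemma, $\tau$ is well defined and commutes with infinite sums. By the Leibniz rule it is a ring homomorphism. (The $D_j$ need not commute for this.) It fixes $k$ and preserves leading terms, hence the order. The map $\mathrm{id}-\tau$ shifts exponents by elements of the well-ordered semigroup generated by the supports of the $\varepsilon_j$. So $\sum_{n\ge0}(\mathrm{id}-\tau)^n$ is well defined and is the inverse of $\tau$.

For real $c>0$, put $\Theta[c]=\tau(\ln c)-\ln\tau(c)$. This turns products into sums and vanishes on $k_{>0}$. It is a formal power series in $\varepsilon$ with real coefficients, no constant term, and linear part $\sum_j\theta_{D_j}(c)\varepsilon_j$. In particular, $\Theta[c_l]=\varepsilon_l+(\text{terms of higher order})$. By the formal inverse function theorem we can choose $\varepsilon$ so that $\Theta[c_l]=s_l$ for all $l$.

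\emph{Step 3: the conditions of (F2).} The map $\ln'$ is a homomorphism. Let $b>1$. If $b-1$ is infinitesimal, then $\ln'b=\ln b$. Otherwise $\ln b$ exceeds a positive real. In both cases $\ln'b>0$, so $\ln'$ is increasing. It is onto, with inverse
\[
\exp'y=\exp(y)\exp(-\Theta[\lc(\exp y)]),
\]
because the second factor differs from $1$ by an infinitesimal. In $\R$, and hence in $\K$, we have $\exp y\ge\frac32y^n$ for $y\ge n^2$. So $\exp'$ satisfies the growth condition.

If $b=c(1+\eta)$ with $c>0$ real and $\eta$ infinitesimal, then
\[
\ln'\tau(b)=\ln\tau(c)+\ln(1+\tau\eta)+\Theta[c]=\tau(\ln c)+\tau(\ln(1+\eta))=\tau(\ln b).
\]
Thus $\tau$ is an isomorphism from $(\K,\exp|_{[-1,1]})$ to $(\K,\exp'|_{[-1,1]})$. By (F2), $(\K,\exp')$ is a model of the theory of $\R_{\exp}$. Since $\exp'=\exp$ on $k$, (F1) shows that it is an elementary extension of $k$. So is $\R_{\exp}$, and the lemma follows.
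\end{proof}

\begin{lem}\label{Rank}
Let $A$ be $N$-describable, and let $g_0,\dots,g_M$ be log-linear. Let $k$ be a ground field containing the coefficients of the $g_j$ and of the description of $A$. Let $x^0$ be a point of the closure of $A$ at which all arguments of logarithms in the $g_j$ are positive. Assume one of the following.
\begin{itemize}
\item[(i)] The functions $g_1,\dots,g_M$ vanish at $x^0$ and are nonnegative on $A$.
\item[(ii)] We have $g_0(x^0)=0$, and there is a constant $K>0$ such that $g_j^2\le Kg_0$ for $1\le j\le M$ at all points of $A$ near $x^0$.
\end{itemize}
Then the symbols of $g_1,\dots,g_M$ at $x^0$ span a space of dimension at most $N$.
\end{lem}

\begin{proof}
Case (i) reduces to (ii) on taking $g_0=g_1+\dots+g_M$. In (ii), take $K$ to be an integer and the neighbourhood to be an open rational box. The inequalities on $A$ then form a true sentence with parameters in $k$. Suppose that the symbols of $g_1,\dots,g_{N+1}$ are independent.

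Fix a positive infinitesimal $t$. Since $\K$ is an elementary extension of $\R_{\exp}$, there is a point $(x,p)$ over $\K$ which satisfies the condition in (\ref{Desc}) and has
\[
\|x-x^0\|<t,\qquad g_0(x)<t^3 .
\]
Consider the finitely many positive arguments $b$ of logarithms in the $G_r$ and the $g_j$ at this point. Choose a basis $[c_1],\dots,[c_m]$ for the span of the classes $[\lc(b)]$, and let $n(b)\in\mathbb Q^m$ be the coordinate vector of $[\lc(b)]$. For each of our functions $F=\sum_i a_i\ln b_i$, put
\[
\lambda(F)=\sum_{i:\,b_i>0}a_i\,n(b_i)\in\K^m,
\]
evaluated at $(x,p)$. Replacing $\ln$ with the $\ln'$ of Lemma~\ref{Pert} changes the value of $F$ by exactly $\lambda(F)\cdot s$.

For an argument $b$ occurring in $g_j$, we have $\lc(b(x))=b(x^0)$. Hence $\lambda(g_j)$ differs by infinitesimals from the coordinate vector of the symbol of $g_j$. So some $(N+1)\times(N+1)$ minor of the rows $\lambda(g_1),\dots,\lambda(g_{N+1})$ is infinitesimally close to an invertible real matrix. The $N$ homogeneous equations
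\[
\lambda(G_r)\cdot s=0\qquad(1\le r\le N)
\]
have a nonzero solution $s\in\K^m$ supported on the $N+1$ columns of this minor. Scale it so that $\max_l|s_l|=t$, and put $\delta_j=\lambda(g_j)\cdot s$. Then $|\delta_j|\ge\kappa t$ for some $1\le j\le N+1$ and some real $\kappa>0$.

Apply Lemma~\ref{Pert} with $s$, and again with $-s$. In both cases the values of the $G_r$ are unchanged, so $(x,p)$ still satisfies the condition in (\ref{Desc}). Our sentence remains true, and gives
\[
(g_j(x)\pm\delta_j)^2\le K(g_0(x)\pm\delta_0).
\]
Averaging the two inequalities gives $\kappa^2t^2\le\delta_j^2\le Kg_0(x)<Kt^3$. This is impossible for infinitesimal $t$.
\end{proof}

\begin{lem}\label{Ind}
Let $w^1,\dots,w^m$ be probability vectors with positive entries. Suppose that each $w^j$ has an entry which is transcendental over the field generated by the ground field $k$ and the entries of $w^1,\dots,w^{j-1}$. Then $\sigma(w^1),\dots,\sigma(w^m)$ are linearly independent.
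\end{lem}

\begin{proof}
Fix $j$, and let $F$ consist of the reals algebraic over the field just mentioned. The quotient map $V_k\to V_F$ kills $\sigma(w^1),\dots,\sigma(w^{j-1})$. It suffices to show that it does not kill $\sigma(w)$, where $w=w^j$.

Choose a basis $[c_1],\dots,[c_r]$ of the span of the $[w_i]$ in $V_F$. Here $r\ge1$. After taking roots of the $c_l$, we have $w_i=\kappa_i\prod_l c_l^{n_{il}}$, with $\kappa_i\in F_{>0}$ and with integer vectors $n_i$ which span $\mathbb Q^r$. If $\sigma(w)$ is killed, then $\sum_i w_in_i=0$. This says that $(\ln c_l)_l$ is a critical point of the strictly convex function $y\mapsto\sum_i\kappa_i e^{n_i\cdot y}$. So $c$ is the only positive solution of $\sum_i\kappa_in_i\prod_l c_l^{n_{il}}=0$. As $F$ is real closed, Tarski's theorem gives $c\in F^r$, a contradiction.
\end{proof}

\section{Non-existence of short FLCs for certain families}\label{NE}

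In the next theorem all alphabets are fixed and finite, and each input alphabet has at least two letters. The channels range over all real transition probabilities of the stated form.

\begin{thm}\label{Main}
\leavevmode
\begin{itemize}
\item[(a)] Consider Markoff channels with states $0,1,\dots,M$ and at least three output letters. The channel starts in state $0$, emits a fixed letter, and moves to an unobserved, uniformly random state $s\in\{1,\dots,M\}$. It then stays there and acts as a memoryless channel $W_s$. The minimum length of an admissible FLC is $M$.

\item[(b)] Fix a directed acyclic graph with $n\ge2$ nodes, each on a path from a source to a destination. Each edge is an independent memoryless channel with at least three output letters. The minimum length of an admissible FLC for the rate from source to destination is $n-1$.

\item[(c)] Consider two-user memoryless interference channels with at least seven letters at each output. The minimum length of an FLC whose closed feasible region is always the Han--Kobayashi region is $4$. The minimum length of an admissible FLC for the channels with strong interference is also $4$.
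\end{itemize}
\end{thm}

\begin{proof}
The lower bounds follow one pattern. Given an FLC of length $N$, we restrict it to a subfamily whose transition probabilities are polynomials in a parameter $\theta$. Let $A$ be the set of pairs $(\theta,R)$ with $R$ feasible. Every outer bound holds on $A$, and every point of a capacity region lies in the closure of $A$. We fix a ground field $k$ containing the coefficients of the FLC. Only then do we choose the point $x^0$ for Lemma~\ref{Rank}(i).

The subfamilies use two input letters. Further input letters duplicate one of these, and further output letters are unused. Put
\[
\psi(u)=\ln2+u\ln u+(1-u)\ln(1-u),\qquad \sigma_u=\sigma(u,1-u).
\]
Let $B(a,u)$ be the binary symmetric channel with crossover probability $u$, whose output is erased with probability $1-a$. Its capacity $a\psi(u)$ is attained by the uniform input, and has symbol $a\sigma_u$. By Lemma~\ref{Ind}, the $\sigma_u$ are linearly independent for numbers $u\in(0,1)$ which are algebraically independent over $k$. Since $k$ is countable, such numbers can be found in any prescribed intervals.

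\medskip\emph{(a)} The error probability tends to zero if and only if it does so for each $W_s$. Hence the capacity is $\max_P\min_s I(P,W_s)$ \cite{BBT}. This is an FLC of length $M$, with variables $X,Y_1,\dots,Y_M$ and relations $R\le I(X;Y_s)$.

For the lower bound, take $W_s=B(a_s,u_s)$. The capacity is $\min_s a_s\psi(u_s)$, so the functions $g_s=a_s\psi(u_s)-R$ are nonnegative on $A$. Choose $u_1,\dots,u_M\in(0,\frac1{10})$ algebraically independent over $k$. Put $R=\frac1{10}$ and $a_s=R/\psi(u_s)$, which is less than $1$. All the $g_s$ vanish at this point, and their symbols $a_s\sigma_{u_s}$ are independent. So $N\ge M$.

\medskip\emph{(b)} The capacity is the value of a minimum cut, each edge $e$ being weighted by its capacity $C_e$ \cite{KEM}. Introduce an input $X_e$ and an output $Y_e$ for each edge, constrained only to be related by its channel. The numbers $f_e=I(X_e;Y_e)$ range independently over $[0,C_e]$. Let $F$ be the sum of the $f_e$ leaving the source. For each of the $n-2$ intermediate nodes $v$, let $\xi_v$ be the sum entering $v$ minus the sum leaving $v$. Take the Representation
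\[
R\le F,\qquad R\le F-(n-2)\xi_v\quad\text{for each intermediate }v .
\]
A maximum flow has $\xi_v=0$, so the capacity is feasible. Conversely, let $T$ be a set of nodes containing the source and not the destination. With $v$ ranging over intermediate nodes, a feasible $R$ satisfies
\[
\sum_{e\text{ leaving }T}C_e\ \ge\ F-\sum_{v\in T}\xi_v\ \ge\ F-(n-2)\max(0,\max_v\xi_v)\ \ge\ R .
\]
So this FLC of length $n-1$ is admissible.

For the lower bound, put $B(a_e,u_e)$ on edge $e$. Order the nodes $v_1,\dots,v_n$ topologically, so that $v_1$ is the source and $v_n$ is the destination. For $j<n$, let $E_j$ be the set of edges leaving $\{v_1,\dots,v_j\}$, and put
\[
g_j=\sum_{e\in E_j}a_e\psi(u_e)-R .
\]
These functions are nonnegative on $A$. Every edge lies on a path from source to destination, so there is a flow $(f_e)$ of value $R=\frac1{10}$ which is positive on every edge. Choose the $u_e\in(0,\frac1{10})$ algebraically independent over $k$, and put $a_e=f_e/\psi(u_e)<1$. The flow shows that $R$ is achievable. No edge enters $\{v_1,\dots,v_j\}$, so every $g_j$ vanishes.

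The symbol of $g_j$ is $\sum_{e\in E_j}a_e\sigma_{u_e}$. An edge entering $v_{j+1}$ belongs to $E_j$ and to no $E_{j'}$ with $j'>j$. The symbols are therefore independent, and $N\ge n-1$.

\medskip\emph{(c)} We use the original form of the region \cite{HK}. Its equivalence with the form having seven inequalities is proved in \cite{CMGE}, and its auxiliary alphabets can be bounded in terms of the input alphabets \cite{HK,CMGE}. The variables $U_1,V_1,U_2,V_2$ are independent given $Q$, and $X_i$ is a function of $(U_i,V_i,Q)$. One takes $R_i=S_i+T_i$, where, for $i=1,2$, the triple $(S_i,T_1,T_2)$ lies in the multiple-access polytope for the inputs $(U_i,V_1,V_2)$ and the output $Y_i$, given $Q$. The region is the closure of the set of these pairs.

Each multiple-access polytope is a polymatroid. By \cite{Ed}, it consists of the nonnegative vectors dominated by a convex combination of six vertices, one for each order of the inputs. The vertex for an order gives the input $\omega$ the rate $I(\omega;Y_i\mid Q,\text{ the inputs before }\omega)$.

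Let $\Pi_i$ be a random order of $(U_i,V_1,V_2)$, with arbitrary distribution, independent of the variables above. Introduce the auxiliaries
\[
Z_{i,\omega}=(Q,\ \Pi_i,\ \text{the inputs before }\omega\text{ in }\Pi_i),
\]
and put $J_i(\omega)=I(\omega;Y_i\mid Z_{i,\omega})$. As the distribution of $\Pi_i$ varies, $(J_i(U_i),J_i(V_1),J_i(V_2))$ runs through all these convex combinations. The region is therefore given by the four inequalities
\begin{align*}
R_1&\le J_1(U_1)+J_1(V_1), & R_2&\le J_2(U_2)+J_1(V_2),\\
R_1&\le J_1(U_1)+J_2(V_1), & R_2&\le J_2(U_2)+J_2(V_2).
\end{align*}
All the conditions on the distribution are polynomial equations. In particular, $X$ is a function of $Z$ exactly when $p(x,z)p(x',z)=0$ for all $z$ and all $x\ne x'$.

Under strong interference, the Han--Kobayashi region is the capacity region \cite{CE}. It consists of the pairs with
\[
R_i\le I(X_i;Y_i\mid X_j,Q),\qquad R_1+R_2\le I(X_1,X_2;Y_i\mid Q)\qquad(i=1,2),
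\]
for inputs independent given $Q$. Here and below, $j=3-i$. It remains to prove $N\ge4$ for a subfamily with strong interference.

Take $0<a_i<b_i<\frac25$ and $0<v_i<u_i<\frac12$. Receiver $i$ observes one of the following, and is told which:
\begin{itemize}
\item with probability $a_i$, the bit $X_i$ flipped with probability $u_i$;
\item with probability $b_j$, the bit $X_j$ flipped with probability $v_j$;
\item with probability $\frac1{10}$, the bit $X_1\oplus X_2$;
\item otherwise, an erasure.
\end{itemize}
The random choices at the two receivers are independent. Given $X_j$, receiver $j$ has a more frequent and less noisy view of $X_i$ than receiver $i$ has. Thus $I(X_i;Y_i|X_j)\le I(X_i;Y_j|X_j)$ for all independent inputs, which is the condition of strong interference.

Uniform inputs maximize all four bounds. With $\gamma=\frac1{10}\ln2$, the capacity region is therefore defined by the nonnegativity of
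\[
g_i=a_i\psi(u_i)+\gamma-R_i,\qquad g_{2+i}=a_i\psi(u_i)+b_j\psi(v_j)+\gamma-R_1-R_2 .
\]
Choose $0<v_i<u_i<\frac1{100}$, with the four numbers algebraically independent over $k$. Put
\[
a_i=\tfrac1{10},\qquad R_i=a_i\psi(u_i)+\gamma,\qquad b_i=R_i/\psi(v_i).
\]
Then $0.19<b_i<0.22$, and all four functions vanish. Their symbols are $a_i\sigma_{u_i}$ and $a_i\sigma_{u_i}+b_j\sigma_{v_j}$ for $i=1,2$. These are independent, so $N\ge4$.
\end{proof}

The capacity $C(W)$ of a memoryless channel with rows $W_1,\dots,W_m$ is a single maximum. It also equals $\min_Q\max_jD(W_j\|Q)$ \cite{CK}. The next theorem shows that this dual formula is as short as possible.

\begin{thm}\label{Dual}
Fix $m\ge3$ input letters and at least three output letters. The set $\{(W,R):R\ge C(W)\}$ is $m$-describable. No set $A$ lying between $\{R>C(W)\}$ and $\{R\ge C(W)\}$ is $(m-1)$-describable. In particular, $C(W)$ is not the infimum, under semialgebraic constraints, of a maximum of fewer than $m$ log-linear functions.
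\end{thm}

\begin{proof}
The dual formula gives the first claim, since finiteness of the divergences is a semialgebraic condition.

Let $A$ be $N$-describable, and let $k$ be a ground field containing the coefficients of the description. Restrict to channels using three output letters, and adjoin an arbitrary input distribution $P$ as a further coordinate. This gives an $N$-describable set $A'$ of triples $(W,R,P)$. Put
\[
g_0=R-I(P,W),\qquad g_j=R-D(W_j\|PW)\quad(1\le j\le m).
\]

Since $\ln2<1<\ln3$, the equation $H(w)=1$ defines a closed curve around the uniform vector, inside the open simplex on three letters. Every arc of this curve is uncountable. So we can choose rows $w^1,\dots,w^m$ on it, one after another, which satisfy the hypothesis of Lemma~\ref{Ind}, with the uniform vector in the interior of the triangle $w^1w^2w^3$. Call this channel $W^0$.

Some $P^0$ with positive entries makes $P^0W^0$ uniform. Every row then has divergence $\ln3-1$ from $P^0W^0$, so $C(W^0)=I(P^0,W^0)=\ln3-1$. The point $x^0=(W^0,\ln3-1,P^0)$ lies in the closure of $A'$, and $g_0(x^0)=0$. The symbol of $g_j$ at $x^0$ is $-\sigma(w^j)$, because the entries of $P^0W^0$ are rational. These $m$ symbols are independent.

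Let $e_j$ be the point mass at input $j$. For $(W,P)$ near $(W^0,P^0)$ and small $|\mu|$, the function $\mu\mapsto I(P+\mu(e_j-P),W)$ is smooth, with second derivative at least $-K_1$ for some constant $K_1>0$. Its derivative at $0$ is $\Delta_j=D(W_j\|PW)-I(P,W)$, which vanishes at $x^0$. On $A'$, the function is at most $R$. Taking $\mu=\Delta_j/K_1$ gives $g_0\ge\Delta_j^2/(2K_1)$ near $x^0$. Since $g_j=g_0-\Delta_j$, condition (ii) of Lemma~\ref{Rank} holds. Hence $N\ge m$.
\end{proof}

\section{Recapitulation, discussion and open questions}

\subsection{Recapitulation}

An FLC of length $N$ depends on the logarithm only through $N$ numbers. Lemma~\ref{Pert} perturbs the logarithm in independent directions while preserving first-order statements. So at most $N$ bounds with independent symbols can be tight at one point of the region. This gave matching upper and lower bounds for the families of Section~\ref{NE}.

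\subsection{Discussion and open questions}

\begin{itemize}
\item A path with three nodes is a physically degraded relay channel. So, on the alphabets of Theorem~\ref{Main}(b), no choice of auxiliaries turns the decode-and-forward capacity, a maximum of a minimum of two terms, into a single maximum. The two hops may have equal capacities with different symbols, much as a cube and a regular tetrahedron may have equal volumes with different Dehn invariants.

\item By (F1), every set definable in $\R_{\exp}$ is existentially definable. Replacing each exponential by a new variable and a condition on its logarithm shows that the set is $N$-describable for some $N$. Thus every formula with bounded alphabets, however many maxima and minima it alternates, has a length in this wider sense. Theorem~\ref{Main}(a) shows that the resulting hierarchy is strict at every level.

\item The lower bounds concern exact formulas with fixed auxiliary alphabets, as in \cite{Ag}. They do not apply to the formulas with unbounded alphabets in \cite{Li,SS}. Their proofs use channels with transcendental entries, and we make no claim about formulas required to hold only for rational channels.

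\item We do not know the minimum length for Marton's region, or whether the alphabet sizes in Theorem~\ref{Main} can be reduced. It would also be interesting to find a natural family, with polynomially many parameters, whose minimum length is finite but exponential in the number of users.
\end{itemize}

\section{Acknowledgements}

The notion of an FLC is due to Agarwal \cite{Ag}. The symbol is modelled on Dehn's invariant, and the connection between the tensor $u\otimes u+(1-u)\otimes(1-u)$ and the functional equation of entropy goes back to Cathelineau \cite{Ca} and Kontsevich \cite{Kon}. Step 1 of Lemma~\ref{Pert} is Ax's argument \cite{Ax}, in the setting of Kirby \cite{Ki}. Kuhlmann and Shelah \cite{KS} put many logarithms on one field of series by changing their values on monomials, whereas Lemma~\ref{Pert} changes their values on the real coefficients. The upper bounds in Theorem~\ref{Main} adapt the standard uses of flows and of successive decoding.

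\appendix

\section{Semialgebraicity of the maximizers of an information expression}\label{App}

Here we apply Lemma~\ref{Rank} with $N=0$. We use standard facts about semialgebraic sets \cite{BCR}. We also use the fact that a set definable in $\R_{\exp}$ is a finite union of connected analytic manifolds \cite{Wi,DM}.

\begin{thm}\label{Zero}
If a log-linear function $g$ is nonnegative on a semialgebraic set $P$, then its zero set $Z$ in $P$ is semialgebraic. In particular, the maximizers of a real linear combination of entropies, over a semialgebraic set of distributions on a fixed finite alphabet, form a semialgebraic set.
\end{thm}

\begin{proof}
We use induction on $\dim P$, the case of a finite set being clear. Partition $P$ into finitely many connected semialgebraic analytic manifolds, on each of which every $b_i$ in (\ref{LL}) has constant sign. Treating the pieces separately and dropping the terms with $b_i\le0$, we may assume that $P$ is one such manifold and that all $b_i$ are positive on it. Then $g$ is analytic on $P$, and we may assume that it is not identically zero. Let $k$ be a ground field containing the coefficients of $P$ and $g$.

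Let $x^0\in Z$. Since $P$ is $0$-describable, Lemma~\ref{Rank}(i) shows that the symbol of $g$ at $x^0$ is zero. Write $b_i(x^0)=\kappa_i\prod_l c_l^{n_{il}}$, with $\kappa_i\in k_{>0}$, integers $n_{il}$ and independent classes $[c_l]$. The vanishing of the symbol and of $g(x^0)$ shows that $x=x^0$ satisfies
\[
b_i(x)=\kappa_i\prod_l y_l^{n_{il}}\ \ \text{for all }i,\qquad \sum_ia_i(x)n_{il}=0\ \ \text{for all }l,\qquad \sum_ia_i(x)\ln\kappa_i=0,
\]
for some positive vector $y$. These conditions force $g(x)=0$. They define a semialgebraic subset of $P$ with coefficients in $k$. As $k$ is countable, $Z$ is a countable union of semialgebraic sets $Z_\nu$.

Each $Z_\nu$ has dimension less than $\dim P$, since $g$ cannot vanish on an open subset of $P$. The same bound holds for its Zariski closure $\overline Z_\nu$. Now write $Z$ as a finite union of connected analytic manifolds. By Baire's theorem, each of them has a nonempty open subset inside some $\overline Z_\nu$. By analytic continuation, it lies entirely inside that $\overline Z_\nu$. So $Z$ lies in a semialgebraic subset of $P$ of smaller dimension, and the induction hypothesis applies.

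For the last claim, if the maximum is attained, take $g$ to be the maximum value minus the given function.
\end{proof}

\begin{cor}\label{MM}
Suppose that, for all $\theta$ in a semialgebraic set,
\[
f(\theta)=\max_{p:\,(\theta,p)\in P}F(\theta,p)=\min_{p':\,(\theta,p')\in P'}F'(\theta,p'),
\]
where $F,F'$ are log-linear, $P,P'$ are semialgebraic, and both extrema are attained. Then $f(\theta)=F(\theta,p(\theta))$ for a semialgebraic map $\theta\mapsto p(\theta)$.
\end{cor}

\begin{proof}
The function $F'-F$ is nonnegative on the semialgebraic set of allowed triples $(\theta,p,p')$. Its zeros are the pairs of optimizers. They form a semialgebraic set by Theorem~\ref{Zero}, and semialgebraic choice gives $p(\theta)$.
\end{proof}

\subsection{Discussion}

Equality in the basic Shannon inequalities means conditional independence, which is a polynomial condition. Theorem~\ref{Zero} says that the equality cases of \emph{every} valid linear information inequality are semialgebraic on each fixed alphabet, whether or not the inequality is of Shannon type. The polynomials may have transcendental coefficients, and the proof gives no bound on their degrees. Corollary~\ref{MM} says that a quantity which is both a single maximum and a single minimum has a closed form, built from semialgebraic functions and their logarithms.

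\end{document}
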